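\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\Tr{{\rm T}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}

\title{Time-Invariant Feedback for the Linearized Attitude of Spacecraft Using Only Magnetic Torques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magnetic attitude control depends on the variation of the geomagnetic
field along the orbit, and the usual controllers follow this variation
with a magnetometer or a clock. We ask whether they have to. For the
linearized nadir pointing model with gravity gradient, a circular orbit,
a dipole field and unconstrained coil moments, we prove that a constant
gain from the state to the three coil moments can stabilize the attitude
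if and only if the orbit is neither equatorial nor polar. This holds for
every diagonal inertia matrix. On these orbits a constant gain can even
assign any self-conjugate set of six Floquet multipliers with positive
product, which is all that a periodic gain can do. On a polar orbit the
model is still controllable, and for almost every inertia matrix a
time-invariant compensator of order one assigns all the multipliers.
\end{abstract}

\section{Introduction}

A magnetic coil produces no torque about the local field direction.
Three-axis control by coils is possible because this direction turns as
the spacecraft moves. Bhat \cite{bhat05} made this precise for a
nonlinear model. For the linearized nadir pointing model, Yang
\cite{yang16} showed that controllability fails on the magnetic equator,
and gave two inequalities on the moments of inertia as sufficient
conditions on inclined orbits. Sutherland, Kolmanovsky and Girard
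\cite{skg17} extended these conditions to spacecraft with drag panels.
Morozov and Kalenova \cite{mk20} studied controllability and
stabilization through a time-varying transformation to a time-invariant
system. On the equator, Yevgenieva, Zuyev and Kalosha \cite{yzk24} proved
local controllability of the nonlinear model under two conditions on the
inertia.

By a theorem of Brunovsk\'y \cite{brunovsky69}, controllability of a
periodic system allows its Floquet multipliers to be assigned by a
\emph{periodic} gain. The standard magnetic controllers are time-varying
too. This includes the so-called constant gain designs and the related
projection laws \cite{wisniewski00,psiaki01,la04,celani15}, in which the
coil moment is formed from the product of the state with the current
field, as in $m=b(t)\times Kx$. Constant gains for a given periodic
system can be sought by numerical optimization \cite{vblv10}, but this
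does not tell us for which spacecraft and orbits one exists.

It is therefore natural to ask whether the controller needs to know
anything about the current field. Can the law
\[
m=Kx,\qquad K \mbox{ constant},
\]
stabilize the attitude? To our knowledge this question has not been
studied. Averaging suggests a negative answer, because the coefficient of
each coil in the pitch equation has mean zero. The averaged model has no
pitch control, and the pitch motion may be exponentially unstable.

We answer the question for the model of \cite{yang16}, with no condition
on the principal moments of inertia. A stabilizing constant gain exists
exactly when $\sin(i_m)\cos(i_m)\ne0$, where $i_m$ is the magnetic
inclination. In that case constant gains assign every set of multipliers
that periodic gains can assign, and in particular give any prescribed
decay rate. The determinant used in the arXiv version of \cite{yang16}
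contains the factor $\sin^2(i_m)\cos(i_m)$, so the proof there does not
reach the polar orbit. We show that the polar model is always
controllable, although no constant gain stabilizes it.

The proof makes one coordinate of the spacecraft act as a
super-regenerative amplifier, a device due to Armstrong
\cite{armstrong22}. The field damps and excites this coordinate in turn,
so that it samples the other five coordinates once per orbit and emits a
pulse half an orbit later. Assigning multipliers by pulses or by periodic
sampling is a known idea \cite{brunovsky69,kabamba86}. What is new here is
that a constant gain generates both the sampling and the pulses.

Section 2 gives the model and puts it in a convenient form. Section 3
proves the main theorem. Section 4 adds a first order compensator for
nonresonant spacecraft on polar orbits, and an explicit law without high
gain for spacecraft with stable, nonresonant pitch motion. Section 5
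concludes.

\section{The linear periodic model}

Let $J={\rm diag}(J_{11},J_{22},J_{33})$ be the inertia matrix, with
positive diagonal entries. Let $q$ be the vector part of the attitude
quaternion and $\omega$ the body rate, both relative to the local
vertical and local horizontal frame of a circular orbit. We choose units
in which the orbit rate and the equatorial field strength are one. With
$D=J_{11}-J_{22}+J_{33}$, the linearized equations are
\begin{equation}
\begin{aligned}
\dot q&=\tfrac12\omega,\\
J_{11}\dot\omega_1&=8(J_{33}-J_{22})q_1-\sigma D\omega_3+u_1,\\
J_{22}\dot\omega_2&=6(J_{33}-J_{11})q_2+u_2,\\
J_{33}\dot\omega_3&=2(J_{11}-J_{22})q_3+\sigma D\omega_1+u_3.
\end{aligned}
\label{model}
\end{equation}
The torque is $u=m\times b(t)$, where $m\in\R^3$ is the coil moment and
\cite{psiaki01}
\[
b(t)=[\,\sin(i_m)\cos t,\ -\cos(i_m),\ 2\sin(i_m)\sin t\,]^{\Tr},
\qquad 0\le i_m\le\pi .
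\]
The model of \cite{yang16} has $\sigma=1$. If the orbit rate is directed
along the negative pitch axis, as in \cite{skg17}, then $\sigma=-1$. All
our results hold for both signs. We write (\ref{model}) as
$\dot x=Ax+B(t)m$ with $x=(q,\omega)$. It has period $2\pi$.

Make the constant changes of state and input
\[
y=\begin{bmatrix}2J_{11}q_1\\4J_{33}q_3\end{bmatrix},\qquad
z=2J_{22}q_2,\qquad
v=\begin{bmatrix}m_3\\-2m_1\end{bmatrix},\qquad w=-2m_2,
\]
and let $e(t)=[\cos t,\sin t]^{\Tr}$, $f(t)=[-\sin t,\cos t]^{\Tr}$ and
$\partial=d/dt$. Then (\ref{model}) becomes
\begin{equation}
L(\partial)y=\cos(i_m)\,v+\sin(i_m)\,f w,\qquad
\ddot z-\alpha z=\sin(i_m)\,e^{\Tr}v,
\label{general}
\end{equation}
where
\begin{equation}
\begin{gathered}
L(s)=\begin{bmatrix}s^2-s_1&g_1s\\-g_2s&s^2-s_2\end{bmatrix},\qquad
g_1=\frac{\sigma D}{2J_{33}},\qquad g_2=\frac{2\sigma D}{J_{11}},\\
s_1=2\sigma g_2-4,\qquad s_2=2\sigma g_1-1,\qquad
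\alpha=\frac{3(J_{33}-J_{11})}{J_{22}} .
\end{gathered}
\label{para}
\end{equation}
If $\sin(i_m)\cos(i_m)\neq0$, we rename $\cos(i_m)v$, $\sin(i_m)w$ and
$\cot(i_m)z$ as $v$, $w$ and $z$. The inclination then disappears:
\begin{equation}
L(\partial)y=v+fw,\qquad \ddot z-\alpha z=e^{\Tr}v .
\label{normal}
\end{equation}

Two quadratics describe how the field couples different frequencies. Put
\[
P_1(\theta)=\theta^2-g_2\theta+s_1,\qquad
P_2(\theta)=\theta^2-g_1\theta+s_2 .
\]
With $i=\sqrt{-1}$ we have, for every complex $\theta$,
\begin{equation}
\begin{gathered}
e(t)^{\Tr}=\tfrac12[1,-i]\,{\rm e}^{it}+\tfrac12[1,i]\,{\rm e}^{-it},\\
[1,\mp i]\,L(-i\theta)=[-P_1(\pm\theta),\ \pm iP_2(\pm\theta)] .
\end{gathered}
\label{rows}
\end{equation}

\begin{lemma}\label{zeros}
The set $W$ of common complex zeros of $P_1$ and $P_2$ has at most one
element, and it contains neither $1$ nor $2$.
\end{lemma}

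\begin{proof}
The difference $P_1-P_2=(g_1-g_2)(\theta-2\sigma)-3$ is a nonzero
polynomial of degree at most one. If $P_2(1)=(2\sigma-1)g_1$ vanishes,
then $D=0$ and $P_1(1)=-3$. If $P_1(2)=2(\sigma-1)g_2$ vanishes, then
$\sigma=1$ or $D=0$, and $P_2(2)=3+2(\sigma-1)g_1=3$.
\end{proof}

\section{The proof of the assignability}

The monodromy matrix of a $2\pi$-periodic linear system is its transition
matrix over one period. Its eigenvalues are the multipliers. The system
is asymptotically stable, and then exponentially stable, exactly when all
the multipliers have modulus less than one. By Liouville's formula, the
product of the multipliers of a real system is positive.

\begin{definition}
A real monic polynomial $Q$ of degree $n$ is admissible if
$(-1)^nQ(0)>0$. A feedback assigns $Q$ if $Q$ is the characteristic
polynomial of the closed loop monodromy matrix.
\end{definition}

Recall that a vector $\delta$ is cyclic for a matrix $M$ if the vectors
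$M^j\delta$ span the whole space. By the Hautus test, this holds exactly
when no left eigenvector of $M$ annihilates $\delta$. Our main tool is the
following theorem.

\begin{theorem}\label{tool}
Consider the system
\[
\dot x=F(t)x+\beta(t)r_1+\delta(t)r_2,\qquad x\in\R^n,
\]
with scalar inputs $r_1,r_2$ and real continuous $2\pi$-periodic
coefficients. Suppose that a constant real row $h$ satisfies
\begin{equation}
hF(t)=0,\qquad h\beta(t)=1,\qquad h\delta(t)=-\sin t .
\label{hyp}
\end{equation}
Let $\Phi$ be the transition matrix of $F$, and let $M$ be the
restriction of $\Phi(2\pi,0)$ to the invariant subspace $H=\ker h$. If
$\delta_0=\delta(0)\in H$ is cyclic for $M$, then every admissible
polynomial of degree $n$ is assigned by a feedback $r_1=K_1x$,
$r_2=K_2x$ with constant real rows $K_1,K_2$.
\end{theorem}

\begin{proof}
Fix a vector $a$ with $ha=1$, put $\Pi=I-ah$, and write $x=X+\xi a$ with
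$X=\Pi x\in H$ and $\xi=hx$. For $k\ge1$ let
\[
I_k=\int_0^{2\pi}{\rm e}^{k\cos t}dt,\qquad
\Delta_k(t)=\frac{{\rm e}^{k\cos t}}{I_k},\qquad
\epsilon_k=\frac1{kI_k^2}.
\]
The function $\Delta_k$ has integral one over a period, and its integral
over $|t|\le k^{-1/4}$ tends to one as $k\to\infty$. For $\mu\in\R$ and a
linear functional $\gamma\in H^*$, apply the constant feedback
\begin{equation}
r_1=\mu\xi+\epsilon_k\gamma X,\qquad r_2=k\xi .
\label{law}
\end{equation}
By (\ref{hyp}), $\dot\xi=(\mu-k\sin t)\xi+\epsilon_k\gamma X$. The
periodic substitution $k\xi=\Delta_k(t)\Xi$ does not change the
multipliers. Since $1/\Delta_k(t)=I_k^2\Delta_k(t-\pi)$, it gives
\begin{equation}
\begin{aligned}
\dot X&=FX+\epsilon_k\Pi\beta\,\gamma X
+\Delta_k(t)\left[\Pi\delta+k^{-1}(Fa+\mu\Pi\beta)\right]\Xi,\\
\dot\Xi&=\mu\Xi+\Delta_k(t-\pi)\,\gamma X .
\end{aligned}
\label{pulse}
\end{equation}

We find the limit of the transition matrix of (\ref{pulse}) over
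$[-\pi/2,3\pi/2]$. Define $T_0(X,\Xi)=(\delta_0\Xi,0)$ and
$T_1(X,\Xi)=(0,\gamma X)$, so that $T_0^2=T_1^2=0$. Compare (\ref{pulse})
with the system whose coefficient matrix is $\Delta_k(t)T_0$ for
$|t|\le k^{-1/4}$, is $\Delta_k(t-\pi)T_1$ for $|t-\pi|\le k^{-1/4}$, and
is ${\rm diag}(F|_H,\mu)$ elsewhere. Both coefficient matrices have
bounded $L^1$ norms, and their difference tends to zero in $L^1$. These
statements are uniform for $(\mu,\gamma)$ in compact sets. By Gronwall's
inequality the two transition matrices have the same locally uniform
limit. This limit is the flow of ${\rm diag}(F|_H,\mu)$, interrupted by
the jump $I+T_0$ at $t=0$ and the jump $I+T_1$ at $t=\pi$. It is similar
to
\[
\begin{bmatrix}M&0\\g&\rho\end{bmatrix}
\begin{bmatrix}I&\delta_0\\0&1\end{bmatrix},\qquad
\rho={\rm e}^{2\pi\mu},\qquad g={\rm e}^{\pi\mu}\gamma\,\Phi(\pi,0)|_H .
\]
Hence the closed loop characteristic polynomial $\Theta_k(\mu,\gamma)$,
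which is continuous in $(\mu,\gamma)$, converges locally uniformly to
\begin{equation}
\Theta(\mu,\gamma)(s)=(s-\rho)\det(sI-M)-s\,g\,{\rm adj}(sI-M)\,\delta_0 .
\label{limit}
\end{equation}

The constant term of (\ref{limit}) is $(-1)^n\rho\det M$, and $\det M>0$.
Because $\delta_0$ is cyclic, the map
$g\mapsto g\,{\rm adj}(sI-M)\delta_0$ is an isomorphism from $H^*$ onto
the real polynomials of degree at most $n-2$. So $\Theta$ is a
homeomorphism from $\R\times H^*$ onto the set of admissible polynomials,
which is open among the real monic polynomials of degree $n$.

Let $Q$ be admissible, and let $U$ be a closed ball of admissible
polynomials centered at $Q$. For large $k$, the continuous map
\[
Q'\mapsto Q+Q'-\Theta_k(\Theta^{-1}(Q'))
\]
sends $U$ into $U$. By Brouwer's theorem it has a fixed point $Q'$. The
feedback (\ref{law}) with $(\mu,\gamma)=\Theta^{-1}(Q')$ assigns $Q$.
\end{proof}

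We begin with the two special orbits. If $\sin(i_m)=0$, the pitch
equation in (\ref{general}) is $\ddot z=\alpha z$. It has no input and is
not asymptotically stable, so no controller stabilizes (\ref{model}), as
observed in \cite{yang16}.

If $\cos(i_m)=0$, then $B(t)$ has mean zero. Since ${\rm tr}A=0$, the
product of the multipliers under any constant gain is
\begin{equation}
\exp\int_0^{2\pi}{\rm tr}\,(A+B(t)K)\,dt=1 .
\label{liouville}
\end{equation}
So no constant gain stabilizes (\ref{model}) on a polar orbit. The next
theorem shows that this is not caused by a loss of controllability. It
also shows that the two inertia conditions of \cite{yang16} can be
dropped.

\begin{theorem}\label{control}
For every positive diagonal $J$, the system (\ref{model}) is controllable
on every interval of positive length if $\sin(i_m)\ne0$.
\end{theorem}

\begin{proof}
Otherwise a nonzero solution of the adjoint of (\ref{general})
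annihilates the input matrix on an interval, and by analyticity for all
$t$. Let $\Psi\in\R^2$ and $\psi$ be its components that multiply
$\dot y$ and $\dot z$. These functions determine the solution, and they
satisfy
\[
L(-\partial)^{\Tr}\Psi=0,\qquad f^{\Tr}\Psi=0,\qquad
\cos(i_m)\Psi+\sin(i_m)\,e\psi=0 .
\]
Thus $\Psi=e\zeta$, where $\zeta=e^{\Tr}\Psi$ is a nonzero finite sum of
polynomials times exponentials ${\rm e}^{i\theta t}$. Call the numbers
$\theta$ that occur the frequencies of $\zeta$.

Suppose that $\theta$ is a frequency and $\theta+2$ is not. The term of
highest degree at frequency $\theta+1$ in
$L(-\partial)^{\Tr}(e\zeta)=0$ gives $\theta+1\in W$, by (\ref{rows}).
Similarly, if $\theta$ is a frequency and $\theta-2$ is not, then
$1-\theta\in W$. By Lemma \ref{zeros}, $W=\{N\}$ and the frequencies are
$1-N,3-N,\dots,N-1$, with an integer $N\geq3$.

Since $\Psi_1\pm i\Psi_2={\rm e}^{\pm it}\zeta$, the $N+1$ numbers
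$-N,2-N,\dots,N$ are roots of $\det L(-i\theta)$. This is a monic quartic
with constant term $s_1s_2$. Hence $N=3$ and $s_1s_2=9$. But
$P_1(3)=P_2(3)=0$ and (\ref{para}) give $(s_1,s_2)=(6,15)$ if $\sigma=1$,
and $(s_1,s_2)=(-6,-21/5)$ if $\sigma=-1$. This is a contradiction.
\end{proof}

We turn to the remaining orbits, where the model is (\ref{normal}). For a
real number $\lambda$ to be chosen, put
\begin{equation}
\xi=\dot y_1+\lambda y_1-y_2,\qquad
v_1=r_1-s_1y_1-\lambda\dot y_1+(g_1+1)\dot y_2,\qquad w=r_2,
\label{pre}
\end{equation}
and let $v_2$ be a constant linear function of the state, also to be
chosen. Then $\dot\xi=r_1-r_2\sin t$. So (\ref{hyp}) holds for the row
$h$ that defines $\xi$, and only cyclicity remains to be arranged.

Set $r_1=r_2=0$. On $H=\{\xi=0\}$ we have
$y=[p,\ \dot p+\lambda p]^{\Tr}$ with $p=y_1$, and
$X=(p,\dot p,\ddot p,z,\dot z)$ is a system of linear coordinates on $H$.
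By (\ref{normal}), $v=V(\partial)p$, where
$V(s)=L(s)[1,\ s+\lambda]^{\Tr}$. The second component $V_2$ is a monic
cubic. Therefore, by the choice of $v_2$, the motion on $H$ can be made
equal to
\begin{equation}
\chi(\partial)p=\kappa(\partial)z,\qquad
\ddot z-\alpha z=e^{\Tr}V(\partial)p,
\label{reduced}
\end{equation}
for any real monic cubic $\chi$ and any real polynomial $\kappa$ of
degree at most one. Since $f(0)=[0,1]^{\Tr}$, we have
$\delta_0=(0,0,1,0,0)$ in these coordinates.

\begin{lemma}\label{cyclic}
For every positive diagonal $J$ there are real $\lambda$, $\chi$ and
$\kappa$ for which $\delta_0$ is cyclic for the monodromy matrix $M$ of
(\ref{reduced}).
\end{lemma}

\begin{proof}
For fixed $\lambda$, the determinant of
$[\delta_0,M\delta_0,\dots,M^4\delta_0]$ is an entire function of the
five free coefficients of $\chi$ and $\kappa$. If it vanished on $\R^5$,
it would vanish identically. It is therefore enough to find a real
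$\lambda$ and \emph{complex} $\chi$ and $\kappa$.

\smallskip
\emph{Step 1: the adjoint equations.}
Write (\ref{reduced}) as $\dot X=F_H(t)X$. The left eigenvectors of $M$
are the initial values of the Floquet solutions of $\dot\ell=-\ell F_H$,
that is, of the nonzero solutions with $\ell(t+2\pi)$ a constant multiple
of $\ell(t)$. For a solution $\ell$ put $\varphi=\ell_3+\ell_5\sin t$ and
$\psi=\ell_5$. For arbitrary smooth functions $p$ and $z$,
\[
\frac{d}{dt}(\ell X)=\varphi\,[\chi(\partial)p-\kappa(\partial)z]
+\psi\,[\ddot z-\alpha z-e^{\Tr}V(\partial)p].
\]
This shows that $\varphi\equiv\psi\equiv0$ only if $\ell\equiv0$.
Integrating it for compactly supported $p$ and $z$ gives
\begin{equation}
\chi(-\partial)\varphi=V(-\partial)^{\Tr}(e\psi),\qquad
\ddot\psi-\alpha\psi=\kappa(-\partial)\varphi .
\label{adjoint}
\end{equation}
Moreover $\ell(0)\delta_0=\varphi(0)$. We must ensure that no Floquet
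solution has $\varphi(0)=0$.

Write $\alpha=-\nu^2$ with $\nu$ complex. Expand a Floquet solution as
$\varphi=\sum\varphi_\theta{\rm e}^{i\theta t}$,
$\psi=\sum\psi_\theta{\rm e}^{i\theta t}$, where $\theta$ runs over a
coset of $\Z$. With $c(\theta)=\chi(-i\theta)$, equations (\ref{rows})
and (\ref{adjoint}) give
\begin{subequations}
\begin{gather}
c(\theta)\varphi_\theta=N_+(\theta)\psi_{\theta-1}
+N_-(\theta)\psi_{\theta+1},\label{ra}\\
(\nu^2-\theta^2)\psi_\theta=\kappa(-i\theta)\varphi_\theta,\label{rb}
\end{gather}
\end{subequations}
where $2N_\pm(\theta)=-P_1(\pm\theta)\pm i(\lambda-i\theta)P_2(\pm\theta)$.
Let $\Lambda=(\nu+\Z)\cup(-\nu+\Z)$. By avoiding countably many values,
we fix a real $\lambda$ such that
\begin{equation}
\mbox{for }\theta\in\Lambda,\qquad
N_\pm(\theta)=0\ \mbox{ only if }\ \pm\theta\in W .
\label{lambda}
\end{equation}

\smallskip
\emph{Step 2: the choice $\kappa=0$.}
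The values of $c$ at any three distinct points can be prescribed
independently. For $\theta=\pm\nu$ define
\[
R(\theta)=\frac{N_+(\theta+1)}{c(\theta+1)}
+\frac{N_-(\theta-1)}{c(\theta-1)} .
\]
If both numerators vanished, then $1+\theta$ and $1-\theta$ would lie in
$W$, which Lemma \ref{zeros} forbids. Hence almost every $\chi$ has these
properties: $R(\nu)R(-\nu)\ne0$, and the three roots of $c$ lie outside
$\Lambda$ and are distinct modulo $\Z$. We use only such $\chi$.

Consider a Floquet solution for $\kappa=0$. If $\psi\equiv0$, then
$\varphi$ is a nonzero multiple of a single exponential, and
$\varphi(0)\ne0$. Otherwise
$\psi=a_+{\rm e}^{i\nu t}+a_-{\rm e}^{-i\nu t}$, and (\ref{ra}) gives
\begin{equation}
\varphi(0)=a_+R(\nu)+a_-R(-\nu).
\label{value}
\end{equation}
Unless $2\nu$ is a nonzero integer, the Floquet property makes $\psi$ a
multiple of a single exponential (a constant if $\nu=0$). Then
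$\varphi(0)\neq0$, and the lemma is proved.

\smallskip
\emph{Step 3: the resonant case.}
Let $2\nu$ be a positive integer. The two pitch multipliers now coincide.
As in the coexistence problem for Mathieu's equation \cite{ince22}, we
use the recurrence for the Fourier coefficients. Define
\[
E=\frac{N_-(\nu)N_+(\nu+1)}{c(\nu+1)}
-\frac{N_+(\nu)N_-(\nu-1)}{c(\nu-1)} .
\]
By (\ref{lambda}), the first numerator vanishes only if $W$ meets
$\{-\nu,\nu+1\}$, and the second only if $W$ meets $\{\nu,1-\nu\}$. These
sets are disjoint, so $E\ne0$ for almost every $\chi$. If $\nu=1$ we also
require
\begin{equation}
E\,R(-1)+R(1)\,N_+(1)N_+(0)/c(0)\ne0 .
\label{extra}
\end{equation}
This too holds for almost every $\chi$. Indeed, the left side depends
only on $c(0)$, $c(2)$ and $c(-2)$. The last value enters only through
the term $EN_-(-2)/c(-2)$, and $N_-(-2)\ne0$ because $2\notin W$.

Fix such a $\chi$, and define $\kappa$ by
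$\kappa(-i\theta)=\epsilon(\theta+\nu)$. Suppose that for a sequence of
nonzero $\epsilon\to0$ there are Floquet solutions with $|\ell(0)|=1$ and
$\varphi(0)=0$. A subsequence converges, in $C^1$ on bounded intervals,
to a Floquet solution for $\kappa=0$ with $\varphi(0)=0$. By Step 2, the
limit has $\psi=a_+{\rm e}^{i\nu t}+a_-{\rm e}^{-i\nu t}$, where
\begin{equation}
a_+R(\nu)+a_-R(-\nu)=0,\qquad a_+a_-\ne0 .
\label{both}
\end{equation}

The second equation of (\ref{adjoint}) factors as
\[
(\nu-i\partial)(\nu\psi+i\dot\psi-\epsilon\varphi)=0 .
\]
So $\nu\psi+i\dot\psi-\epsilon\varphi$ is a multiple of
${\rm e}^{-i\nu t}$. It converges to $2\nu a_-{\rm e}^{-i\nu t}$, so it is
nonzero for small $\epsilon$. The frequencies of these Floquet solutions
therefore lie in the fixed coset $-\nu+\Z=\nu+\Z$, and their Fourier
coefficients converge. At $\theta=\nu$, (\ref{rb}) gives
$\varphi_\nu=0$, and then (\ref{ra}) gives
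\begin{equation}
N_+(\nu)\psi_{\nu-1}+N_-(\nu)\psi_{\nu+1}=0 .
\label{solv}
\end{equation}
Equation (\ref{rb}) also gives $\psi_{\nu+1}=-\epsilon\varphi_{\nu+1}$
and, if $\nu\ne\frac12$, $\psi_{\nu-1}=\epsilon\varphi_{\nu-1}$.

If $\nu=\frac12$ and $N_+(\nu)\neq0$, the limit of (\ref{solv}) yields
$a_-=0$, contrary to (\ref{both}). In all other cases, division of
(\ref{solv}) by $\epsilon$ gives
$N_+(\nu)\varphi_{\nu-1}=N_-(\nu)\varphi_{\nu+1}$. Passing to the limit
and using (\ref{ra}), we obtain
\[
a_+E=\begin{cases}0,&\nu\ne1,\\
a_-N_+(1)N_+(0)/c(0),&\nu=1.\end{cases}
\]
In view of (\ref{both}), the first case contradicts $E\ne0$ and the
second contradicts (\ref{extra}). So $\delta_0$ is cyclic for all small
$\epsilon\ne0$.
\end{proof}

Lemma \ref{cyclic} allows us to apply Theorem \ref{tool}. The changes of
variables in Section 2, the feedback (\ref{pre}), the choice of $v_2$ and
the feedback (\ref{law}) all have constant real coefficients. Together
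they define a law $m=Kx$. Combining this with the two special orbits, we
have proved the main theorem.

\begin{theorem}\label{main}
Let $J$ be any positive diagonal inertia matrix and let $\sigma=\pm1$.
The following statements about the linear system (\ref{model}) are
equivalent.
\begin{enumerate}
\item[(a)] The orbit is neither equatorial nor polar, that is,
$\sin(i_m)\cos(i_m)\ne0$.
\item[(b)] There is a constant $K\in\R^{3\times6}$ such that $m=Kx$ makes
the system exponentially stable.
\item[(c)] Every real monic polynomial of degree six with positive
constant term is assigned by $m=Kx$ for some constant
$K\in\R^{3\times6}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The multipliers do not depend on the initial time, so the same gain works
from every point of the orbit. By Lyapunov's linearization theorem, a
stabilizing gain also gives local exponential stability for any smooth
periodic nonlinear model whose linearization is (\ref{model}).
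\end{remark}

\begin{remark}
The theorem is false with fewer than three coils. If $J$ is a multiple of
the identity, then $\ker A$ has dimension three, and every gain of rank
at most two leaves a nonzero equilibrium.
\end{remark}

\begin{remark}
Theorem \ref{main} is an existence result. Under (\ref{law}), the
coordinate $\xi$ is amplified by a factor of order ${\rm e}^{2k}$ within
each orbit, and we have no bound on the required $k$. We make no claim
about transients or saturation.
\end{remark}

\section{Two further time-invariant designs}

On a polar orbit, the obstruction (\ref{liouville}) disappears as soon as
the controller has a state of its own. Call $J$ nonresonant if every
eigenspace of ${\rm e}^{2\pi A}$ has dimension one. Almost every $J$ is
nonresonant. Indeed, the discriminant of the characteristic polynomial of
${\rm e}^{2\pi A}$ is analytic in $J$. It is nonzero at
$J={\rm diag}(2,3,4)$, where the squares of the eigenvalues of $A$ are
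$2$ and $(5\pm\sqrt{153})/16$.

\begin{theorem}\label{polar}
Let $i_m=\pi/2$ and let $J$ be nonresonant. Every admissible polynomial
of degree seven is assigned to (\ref{model}) by a compensator
\[
\dot\eta=a_c\eta+b_cx,\qquad m=c_c\eta+Kx,\qquad \eta\in\R,
\]
with constant real coefficients. In particular, the least order of a
stabilizing linear time-invariant state feedback controller is one.
\end{theorem}

\begin{proof}
Fix $t_0$, and put $e_0=e(t_0)$ and $f_0=f(t_0)$. Write
$L(s)=s^2I-sG-S$. In (\ref{general}) set
\[
w=r_2,\qquad v=(e_0-f_0)r_2,\qquad
\dot\eta=r_1-\alpha z+f_0^{\Tr}(Sy+G\dot y).
\]
Then $\xi=\eta+\dot z-f_0^{\Tr}\dot y$ satisfies
$\dot\xi=r_1-r_2\sin(t-t_0)$. So (\ref{hyp}) holds after a shift of the
time origin to $t_0$. The six spacecraft states are coordinates on
$\{\xi=0\}$, and $M$ is the monodromy matrix of the free spacecraft. The
vector $\delta_0$ has $y=0$, $\dot y=f_0$, $z=0$ and $\dot z=1$.

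By nonresonance, $M$ has finitely many left eigenvectors up to scale.
Each is a left eigenvector of the free system matrix, and is supported on
either the $z$ block or the $y$ block. Its velocity part is nonzero,
because the equations are of second order. An eigenvector of the first
kind does not annihilate $\delta_0$. One of the second kind does so for
at most two values of $t_0$ in a period. For any other $t_0$, Theorem
\ref{tool} applies. Order zero is excluded by (\ref{liouville}).
\end{proof}

When gravity gradient makes the pitch motion oscillatory and nonresonant,
stabilization does not need the large gain $k$. It is enough to damp roll
and yaw, and to feed a small pitch signal to the pitch coil.

\begin{theorem}\label{small}
Let $\sin(i_m)\cos(i_m)\ne0$ and $0<J_{11}-J_{33}\le J_{22}$, and suppose
that $\nu=\sqrt{-\alpha}\notin\{\frac12,1,\frac32\}$. Fix $d\ge1$, put
$P=P_1+P_2$, and define $\Gamma$ and real numbers $k_0,k_1$ by
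\[
\Gamma=\frac i4\left[\frac{P(1-\nu)}{(d+i(\nu-1))^2}
-\frac{P(1+\nu)}{(d+i(\nu+1))^2}\right],\qquad
k_0+i\nu k_1=-i\,\overline{\Gamma}.
\]
With $L(s)=s^2I-sG-S$, the constant feedback
\[
v=-(S+d^2I)y-(G+2dI)\dot y,\qquad w=\epsilon(k_0z+k_1\dot z)
\]
makes (\ref{normal}) exponentially stable for all sufficiently small
$\epsilon>0$.
\end{theorem}

\begin{proof}
We first show that $\Gamma\ne0$. If the real numbers $P(1\pm\nu)$ both
vanished, we would have $g_1+g_2=4$ and $s_1+s_2=2(1-\nu^2)$. By
(\ref{para}) this gives $\nu^2=\frac72-4\sigma$, whereas $0<\nu^2\le3$.
Also, the ratio of the two denominators is not real, because
\[
(d+i(\nu+1))(d-i(\nu-1))=d^2+\nu^2-1+2id
\]
has nonzero real and imaginary parts. Hence $\Gamma\ne0$.

Since $e^{\Tr}f=0$, the closed loop is
\[
(\partial+d)^2y=fw,\qquad \ddot z+\nu^2z=e^{\Tr}L(\partial)y .
\]
At $\epsilon=0$ its multipliers are ${\rm e}^{-2\pi d}$, four times, and
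the simple multipliers ${\rm e}^{\pm2\pi i\nu}$. The solution $y=0$,
$z={\rm e}^{i\nu t}$ continues analytically in $\epsilon$ to a Floquet
solution with multiplier ${\rm e}^{2\pi i\theta(\epsilon)}$, where
$\theta(0)=\nu$. On bounded intervals,
\[
y=\frac{\epsilon(k_0+i\nu k_1)}2\sum_{\pm}
\frac{{\rm e}^{i(\nu\pm1)t}}{(d+i(\nu\pm1))^2}
\begin{bmatrix}\pm i\\1\end{bmatrix}+O(\epsilon^2).
\]
A direct computation gives
$[1,\pm i]\,L(i(\nu\pm1))\,[\pm i,1]^{\Tr}=\mp iP(1\pm\nu)$. The
coefficient of ${\rm e}^{i\theta t}$ in the pitch equation therefore
yields
\[
\nu^2-\theta^2=\epsilon(k_0+i\nu k_1)\Gamma+O(\epsilon^2)
=-i\epsilon|\Gamma|^2+O(\epsilon^2).
\]
Thus ${\rm Im}\,\theta=\epsilon|\Gamma|^2/(2\nu)+O(\epsilon^2)$. For
small $\epsilon>0$, this multiplier and its conjugate move inside the
unit circle, and the other four remain inside.
\end{proof}

\section{Conclusions}

The linearized magnetic attitude model needs a time-varying field, but on
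every orbit that is neither equatorial nor polar it does not need a
time-varying controller. For any diagonal inertia matrix, a constant gain
then assigns the same Floquet multipliers as a periodic gain. On a polar
orbit the model is controllable but cannot be stabilized by a constant
gain, and one controller state suffices for nonresonant inertia matrices.
We have not determined whether a time-invariant controller exists for
every resonant inertia matrix on a polar orbit.

\end{document}
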